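\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\h}[1]{{\boldsymbol{#1}}}
\newcommand{\bA}{\h{A}}
\newcommand{\bG}{\h{G}}
\newcommand{\bH}{\h{H}}
\newcommand{\bI}{\h{I}}
\newcommand{\bR}{\h{R}}
\newcommand{\bS}{\h{S}}
\newcommand{\bU}{\h{U}}
\newcommand{\bY}{\h{Y}}
\newcommand{\bZ}{\h{Z}}
\newcommand{\bone}{\h{1}}
\newcommand{\bzero}{\h{0}}
\newcommand{\bEta}{\h{\eta}}
\newcommand{\bgamma}{\h{\gamma}}
\newcommand{\brho}{\h{\rho}}
\newcommand{\btheta}{\h{\theta}}
\newcommand{\bSigma}{\h{\Sigma}}
\newcommand{\bOmega}{\h{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cN}{\mathcal{N}}

\title{\bf A Short Proof of the Null Limit of the\\ Shift-Immune Portmanteau Test}
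\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portmanteau tests are the usual first check for autocorrelation, but shifts in the mean invalidate them. The Shift-Immune Portmanteau (SIP) test of Liu, Hao, Niu, Xiao and Ding keeps a chi-square null limit even when the number of shifts is proportional to the sample size. The original proof uses a martingale central limit theorem and several moment results from an earlier paper. We give a short, self-contained proof based on one orthogonal expansion and Lyapunov's theorem for independent variables. It covers the exact and the conservative test, with either estimator of the nuisance parameter, under the original conditions.
\end{abstract}

\section{Introduction}

Whether a series is serially correlated is among the first questions asked of it, and the tests of \citet{box1970} and \citet{ljung1978} are the standard way to answer. They presume a constant mean. When the mean has jumps, a common remedy is to work with differences of the data. \citet{muller1999} estimate the noise variance by regressing squared differences on their lag, and \citet{hao2023} develop an exact theory for a circular version of this estimator. Difference-based estimators of autocovariances are studied by \citet{tecuapetla2017} and \citet{gallagher2021}; the latter obtain asymptotic normality when the shifts are rare enough to be negligible.

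The Shift-Immune Portmanteau (SIP) test of \citet{liu2025} allows shifts so frequent that they contribute to the limiting variance. The main theorem of that paper, its Theorem~3, states that the SIP statistic with $m$ lags is asymptotically $\chi^2_m$ under independent and identically distributed (IID) noise when all constant segments have length at least $2(m+2)$. It also states that a modified statistic is conservative when the lengths are at least $m+2$. The only proof we know is the original one. It obtains asymptotic normality of the sums of squared differences from a martingale central limit theorem, after replacing the circular sums by non-circular ones. It takes a covariance formula involving the kurtosis, a covariance bound and a risk formula from \citet{hao2023}. It then analyzes two estimators of a nuisance parameter separately and ends with a perturbation of matrix square roots.

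Our proof removes the squared noise terms before computing any moment. What remains is a linear combination of the variables $\eps_i$ and $\eps_i\eps_{i+h}$, where $\eps_i$ is the noise. These variables are orthogonal, so the covariance matrix can be read from the coefficients. Orthogonality also shows that, when the time axis is cut into long blocks, the products that straddle a cut can be discarded. The rest is a sum of independent terms. We normalize by the exact covariance matrix, so that the chi-square limit and the conservative bound follow from the same limit theorem, through a matrix equality and a matrix inequality respectively. Section~\ref{sec2} gives the expansion, and Section~\ref{sec3} describes the test and states the limit theorems.

Several ingredients are known. The squared differences are also expanded in the proof of Lemma~1 of \citet{liu2025}. The matrix $(\min\{h,k\})$ in the covariance, and the bound obtained by doubling it, are due to \citet{hao2023}; we derive both in a few lines. Blocking goes back to \citet{bernstein1927} and \citet{hoeffding1948}, and the variant that deletes only the links between blocks has been used for spin chains \citep[see][]{wells2014}. General limit theorems are available for finitely dependent arrays \citep{orey1958,janson2021} and for linear-quadratic forms \citep{kelejian2001}, but we need none of them.

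The gain is threefold. First, the proof needs no martingales, no kurtosis calculation and no result from the two earlier papers. Its only central limit theorem is Lyapunov's. Second, it includes the conservative half of the main theorem, for which \citet{liu2025} give no separate argument. Third, it uses only a relative form of consistency for the nuisance parameter, which is immediate for both estimators. The absolute consistency used in the original proof can fail under the stated conditions; see Remark~1.

\section{Separating the noise from the mean shifts}\label{sec2}

\subsection{Model and conditions}

We observe $X_i=\theta_i+\eps_i$ for $1\le i\le n$, and read all subscripts modulo $n$. The class $\Theta_L$ consists of the vectors $\btheta\in\mathbb{R}^n$ that are constant on each segment $\{\tau_j+1,\dots,\tau_{j+1}\}$, for some $0=\tau_0<\tau_1<\dots<\tau_{J+1}=n$ with all $\tau_{j+1}-\tau_j\ge L$. The mean may depend on $n$, while the noise distribution is fixed. Under the null hypothesis, the assumptions of \citet{liu2025} are as follows.

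{\bf Condition 1}. $\btheta\in\Theta_L$.

{\bf Condition 2}. $\eps_1,\dots,\eps_n$ are IID with mean zero, variance $\gamma_0>0$ and a finite fourth moment.

{\bf Condition 3}. $\Delta:=\max_{1\le i\le n}|\theta_{i+1}-\theta_i|=o(\sqrt n)$.

As in that paper, the step from $\theta_n$ to $\theta_1$ counts as a jump. The nuisance parameter is
\[
w=\frac{1}{n\gamma_0}\sum_{i=1}^n(\theta_{i+1}-\theta_i)^2 .
\]
It need not be bounded, but Condition 3 gives $w\le\Delta^2/\gamma_0=o(n)$.

\subsection{Quadratic forms and their expansion}

Fix an integer $K$. The test is built from the quadratic forms
\[
T_h=\sum_{i=1}^n(X_{i+h}-X_i)^2,\qquad \bY=(Y_1,\dots,Y_K)^\top=\frac{1}{2n}(T_1,\dots,T_K)^\top .
\]
Let $\bone=(1,\dots,1)^\top$, $\bEta=(1,\dots,K)^\top$ and $\bH=(\min\{h,k\})_{h,k\le K}$, and let $\bI$ be the identity matrix. A subscript indicates a dimension other than $K$. For symmetric matrices, $\h{B}\le\h{C}$ means that $\h{C}-\h{B}$ is positive semidefinite. Define the $K$-vectors
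\[
\h{e}_i=(\eps_{i+h})_{h=1}^K,\qquad \h{f}_i=(\theta_{i+h}-\theta_i)_{h=1}^K,\qquad \h{g}_i=(\theta_{i-h}-\theta_i)_{h=1}^K,
\]
and put
\begin{equation}\label{eq:S}
s=\frac1n\sum_{i=1}^n\eps_i^2,\qquad \bS=\sum_{i=1}^n\eps_i(\h{e}_i+\h{f}_i+\h{g}_i).
\end{equation}

\begin{proposition}\label{prop1}
Assume Conditions 1 and 2, $K\le L$ and $K<n/2$. Then
\begin{equation}\label{eq:line}
\bY=s\bone+\frac{\gamma_0w}{2}\bEta-\frac{\bS}{n},
\end{equation}
where $\E\bS=\bzero$ and
\begin{equation}\label{eq:cov}
\bI\le\frac{\Cov(\bS)}{n\gamma_0^2}\le\bI+4w\bH .
\end{equation}
If $K\le L/2$, the middle matrix equals $\bI+2w\bH$.
\end{proposition}

Thus the points $(h,Y_h)$ lie on a straight line up to the error $\bS/n$. The squares $\eps_i^2$ enter only through the intercept, and the squared jumps only through the slope.

\citet{liu2025} motivate their choice of quadratic forms by the following characterization. The limit theory does not depend on it. We include a short proof so that all three theorems of that paper are covered, with their original numbers.

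\begin{theorem}[\citealp{liu2025}]\label{thm1}
Let $\bA=(a_{|i-j|})_{i,j\le n}$ and $1\le L<n/2$. The form $\btheta^\top\bA\btheta$ vanishes on $\Theta_L$ if and only if
\[
a_0+2\sum_{h=1}^La_h=0,\quad \sum_{h=1}^Lha_h=0,\quad a_h=0\ \ (L<h<n-L),\quad \sum_{h=n-L}^{n-1}(n-h)a_h=0 .
\]
\end{theorem}

\section{The Shift-Immune Portmanteau test}\label{sec3}

\subsection{The test statistic}

Fix the number of lags $m\ge1$ and take $K=m+2$. For $1\le h\le m$ set
\[
\hat\gamma_h=-Y_h+(m+2-h)Y_{m+1}-(m+1-h)Y_{m+2},
\]
and write $\hat\bgamma=(\hat\gamma_1,\dots,\hat\gamma_m)^\top=\bR\bY$. In words, $\hat\gamma_h$ is the amount by which $(h,Y_h)$ falls below the line through the last two points. Hence $\bR\bone=\bR\bEta=\bzero$, and \eqref{eq:line} gives
\begin{equation}\label{eq:RS}
\hat\bgamma=-\bR\bS/n .
\end{equation}
Let $\hat\brho=\hat\bgamma/\tilde\gamma_0$, where $\tilde\gamma_0$ is any consistent estimator of $\gamma_0$.

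To estimate $w$, fit a line $\hat\alpha+\hat\beta h$ to the points $(h,Y_h)$ and put $\hat w=2\hat\beta/\hat\alpha$. The version called SIP~1 uses the line through the last two points, for which\footnote{This is the second expression for $\hat w_1$ in equation (22) of \citet{liu2025}. The first expression there has its sign reversed.}
\[
\hat\alpha=\hat\gamma_0:=(m+2)Y_{m+1}-(m+1)Y_{m+2},\qquad \hat w=\frac{T_{m+2}-T_{m+1}}{n\hat\gamma_0}.
\]
The version SIP~2 uses the least squares line through all $K$ points. Finally, let
\begin{equation}\label{eq:Sigma}
\bSigma_t=\bR(\bI+2t\bH)\bR^\top,\qquad Q_c=n\hat\brho^\top\bSigma_{c\hat w}^{-1}\hat\brho\quad(c=1,2),
\end{equation}
with $Q_c$ defined arbitrarily when $\bSigma_{c\hat w}$ is singular. The next proposition shows that $\bSigma_t$ is the matrix called $\bSigma_{\rho,t}$ by \citet{liu2025}. So $Q_1$ is the SIP statistic and $Q_2$ is its conservative modification.

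\begin{proposition}\label{prop2}
For every real $t$,
\begin{align*}
\bSigma_t={}&\bI_m+\left[(2m^2+6m+5)+2(m^2+3m+2)t\right]\bone_m\bone_m^\top\\
&-\left[(2m+3)+2(m+2)t\right](\bEta_m\bone_m^\top+\bone_m\bEta_m^\top)+(2+2t)\bEta_m\bEta_m^\top+2t\bH_m .
\end{align*}
\end{proposition}

\subsection{Asymptotic theory}

All limits are taken as $n\to\infty$ with $m$ fixed, so we may assume $m+2<n/2$. The first result treats $\gamma_0$ and $w$ as known.

\begin{theorem}[\citealp{liu2025}]\label{thm2}
Assume Conditions 1--3 and $m+2\le L$. Then $\hat\gamma_0\xrightarrow{P}\gamma_0$, and for every unit vector $\h{b}$ and every $x>0$,
\[
\limsup_{n\to\infty}P\left(\left|\h{b}^\top(\gamma_0^2\bSigma_{2w})^{-1/2}\sqrt n\,\hat\bgamma\right|\ge x\right)\le P\left(|\cN(0,1)|\ge x\right).
\]
If $m+2\le L/2$, then $(\gamma_0^2\bSigma_w)^{-1/2}\sqrt n\,\hat\bgamma\xrightarrow{D}\cN(\bzero,\bI_m)$.
\end{theorem}

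The main theorem concerns the statistics used in practice.

\begin{theorem}[\citealp{liu2025}]\label{thm3}
Assume Conditions 1--3. Let $\tilde\gamma_0$ be any consistent estimator of $\gamma_0$, and let $\hat w$ come from either fitted line. If $m+2\le L/2$, then
\[
Q_1\xrightarrow{D}\chi^2_m .
\]
If $m+2\le L$, then for every $x>0$,
\[
\limsup_{n\to\infty}P(|Q_2|\ge x)\le P(\chi^2_m\ge x).
\]
\end{theorem}

\section*{Appendix}

Appendix A contains the proofs for Section~\ref{sec2}, and Appendix B those for Section~\ref{sec3}. Dividing the data by $\sqrt{\gamma_0}$ and $\tilde\gamma_0$ by $\gamma_0$ changes none of $w$, $\hat w$ and $Q_c$. We therefore take $\gamma_0=1$ throughout.

\subsection*{Appendix A}

{\bf Proof of Proposition \ref{prop1}}: Put $\delta_j=\theta_{j+1}-\theta_j$. By Condition 1, at most one of any $L$ consecutive $\delta_j$ is nonzero. Hence, for $h\le k\le K$,
\[
(\theta_{i+h}-\theta_i)(\theta_{i+k}-\theta_i)=\delta_i^2+\dots+\delta_{i+h-1}^2 .
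\]
Summing over $i$, and arguing in the same way with time reversed, we obtain
\begin{equation}\label{eq:count}
\sum_{i=1}^n\h{f}_i\h{f}_i^\top=\sum_{i=1}^n\h{g}_i\h{g}_i^\top=nw\bH .
\end{equation}
Now expand $T_h=\sum_i(f_{ih}+\eps_{i+h}-\eps_i)^2$. Since $\sum_if_{ih}^2=nwh$ and $\sum_if_{ih}\eps_{i+h}=-\sum_ig_{ih}\eps_i$, the result is $T_h=2ns+nwh-2S_h$, which is \eqref{eq:line}.

Because $K<n/2$, the monomials
\begin{equation}\label{eq:mono}
\eps_i,\quad \eps_i\eps_{i+h}\qquad(1\le i\le n,\ 1\le h\le K)
\end{equation}
involve distinct sets of indices. The product of two different ones contains some $\eps_j$ exactly once. So the monomials are centered and orthonormal, and \eqref{eq:S} gives $\E\bS=\bzero$ and
\[
\Cov(\bS)=n\bI+\sum_{i=1}^n(\h{f}_i+\h{g}_i)(\h{f}_i+\h{g}_i)^\top .
\]
The $i$th summand lies between $\bzero$ and $2\h{f}_i\h{f}_i^\top+2\h{g}_i\h{g}_i^\top$, since $(x+y)^2\le2x^2+2y^2$. With \eqref{eq:count}, this proves \eqref{eq:cov}. If $2K\le L$, at most one of $\delta_{i-K},\dots,\delta_{i+K-1}$ is nonzero, so $\h{f}_i=\bzero$ or $\h{g}_i=\bzero$. The cross terms then vanish, and the sum equals $2nw\bH$.\hfill$\Box$

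{\bf Proof of Theorem \ref{thm1}}: Let $\h{u}_t\in\mathbb{R}^n$ be the indicator of $\{1,\dots,t\}$, and put
\[
F(t)=\h{u}_t^\top\bA\h{u}_t=ta_0+2\sum_{h=1}^{t-1}(t-h)a_h,\qquad \mathcal{T}=\{L,\dots,n-L\}\cup\{n\}.
\]
The form vanishes on $\Theta_L$ if and only if $F$ vanishes on $\mathcal{T}$. Indeed, $\h{u}_t\in\Theta_L$ for $t\in\mathcal{T}$. Conversely, any $\btheta\in\Theta_L$ is a linear combination of $\h{u}_{\tau_1},\dots,\h{u}_{\tau_{J+1}}$. These subscripts and their positive differences lie in $\mathcal{T}$, and the Toeplitz structure gives $2\h{u}_t^\top\bA\h{u}_{t'}=F(t)+F(t')-F(t'-t)$ for $t<t'$.

Since $F(t+1)-2F(t)+F(t-1)=2a_t$, the vanishing of $F$ on $\mathcal{T}$ forces the third equation of the theorem. Given that equation,
\[
F(t)=t\Big(a_0+2\sum_{h=1}^La_h\Big)-2\sum_{h=1}^Lha_h+2\cdot1_{\{t=n\}}\sum_{h=n-L}^{n-1}(n-h)a_h,\qquad t\in\mathcal{T}.
\]
As $\mathcal{T}$ contains at least two points besides $n$, this vanishes on $\mathcal{T}$ exactly when the other three equations hold.\hfill$\Box$

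\subsection*{Appendix B}

{\bf Proof of Proposition \ref{prop2}}: We have $\h{x}^\top\bH\h{y}=\sum_{j=1}^K(\sum_{h\ge j}x_h)(\sum_{k\ge j}y_k)$, which also shows that $\bH$ is positive definite. For row $h$ of $\bR$, the tail sum starting at $j$ is $0$ for $j\le h$, is $1$ for $h<j\le m+1$, and is $-(m+1-h)$ for $j=m+2$. So the $(h,k)$ entry of $\bSigma_t$ is
\[
1_{\{h=k\}}+(m+2-h)(m+2-k)+(1+2t)(m+1-h)(m+1-k)+2t\,(m+1-\max\{h,k\}).
\]
Substitute $\max\{h,k\}=h+k-\min\{h,k\}$ and expand.\hfill$\Box$

We use Lyapunov's theorem in the following form \citep[Theorem 27.3]{billingsley1995}. If, for each $n$, the variables $V_{nj}$ are independent and centered, with $\sum_j\Var(V_{nj})\to1$ and $\sum_j\E V_{nj}^4\to0$, then $\sum_jV_{nj}\xrightarrow{D}\cN(0,1)$. Conditions 1--3 and $K\le L$ are assumed from here on.

\begin{lemma}\label{lem1}
Fix $p$, and let $\bG=\bG_n$ be nonrandom $p\times K$ matrices with $\Cov(\bG\bS)=\bI_p$. Then $\bG\bS\xrightarrow{D}\cN(\bzero,\bI_p)$.
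\end{lemma}

{\bf Proof of Lemma \ref{lem1}}: By \eqref{eq:cov}, $n\bG\bG^\top\le\bI_p$, so $\bG$ has operator norm at most $n^{-1/2}$. Write $\bG\bS=\sum_M\h{c}_MM$, where $M$ runs over the orthonormal monomials \eqref{eq:mono}. Then $\sum_M\|\h{c}_M\|^2=p$, and $\|\h{c}_M\|\le n^{-1/2}$ when $M$ is a product $\eps_i\eps_{i+h}$. The entries of $\h{f}_i$ and $\h{g}_i$ are at most $\Delta$ in absolute value, so
\[
\max_M\|\h{c}_M\|\le r:=(1+2\sqrt K\Delta)/\sqrt n\to0 .
\]
Cut $1,\dots,n$ into consecutive blocks of length $\ell=\lceil r^{-1/2}\rceil$, the last one possibly shorter. Discard the product $\eps_i\eps_{i+h}$ whenever the integer $i+h$, not reduced modulo $n$, lies beyond the block containing $i$. This discards at most $K^2$ products per block. By orthogonality, the sum $\h{D}$ of the discarded terms satisfies
\[
\E\|\h{D}\|^2\le K^2\lceil n/\ell\rceil/n\to0 .
\]
Let $\bU_B$ be the sum of the remaining terms with indices in the block $B$. The $\bU_B$ are independent and centered, and orthogonality gives $\sum_B\Cov(\bU_B)=\bI_p-\Cov(\h{D})\to\bI_p$. Each $\bU_B$ has at most $(K+1)\ell$ terms, and $\E M^4\le(\E\eps_1^4)^2$. By H\"older's inequality,
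\[
\sum_B\E\|\bU_B\|^4\le(K+1)^3\ell^3\sum_M\|\h{c}_M\|^4\,\E M^4=O(\ell^3r^2)=O(r^{1/2})\to0 .
\]
Lyapunov's theorem thus applies to $\sum_B\h{b}^\top\bU_B$ for every unit vector $\h{b}$. Since $\bG\bS=\sum_B\bU_B+\h{D}$, the Cram\'er--Wold device completes the proof.\hfill$\Box$

\begin{lemma}\label{lem2}
For both fitted lines, $\hat\alpha\xrightarrow{P}1$ and $(\hat w-w)/(1+w)\xrightarrow{P}0$.
\end{lemma}

{\bf Proof of Lemma \ref{lem2}}: Each fit is a fixed linear map $\bY\mapsto(\hat\alpha,\hat\beta)$ that sends $\alpha\bone+\beta\bEta$ to $(\alpha,\beta)$. By \eqref{eq:cov}, $\E\|\bS/n\|^2=O((1+w)/n)\to0$. Hence \eqref{eq:line} gives $\hat\alpha=s+o_P(1)$ and $2\hat\beta=w+o_P(1)$. The law of large numbers gives $s\xrightarrow{P}1$, and therefore
\begin{equation}\label{eq:what}
\hat w-w=\frac{(2\hat\beta-w)-w(\hat\alpha-1)}{\hat\alpha}=(1+w)\,o_P(1).
\end{equation}
The last step also holds with any other consistent estimator of $\gamma_0$ in place of $\hat\alpha$.\hfill$\Box$

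{\bf Proof of Theorem \ref{thm2}}: The consistency of $\hat\gamma_0$ is part of Lemma~\ref{lem2}. By \eqref{eq:RS}, the covariance matrix of $\sqrt n\,\hat\bgamma$ is $\bOmega=\bR\,\Cov(\bS)\bR^\top/n$. The first $m$ columns of $\bR$ form $-\bI_m$, so Proposition~\ref{prop1} gives
\begin{equation}\label{eq:Omega}
\bI_m\le\bOmega\le\bSigma_{2w},\qquad\text{and}\qquad\bOmega=\bSigma_w\ \text{ if }K\le L/2 .
\end{equation}
Lemma~\ref{lem1} with $\bG=-(n\bOmega)^{-1/2}\bR$ yields
\begin{equation}\label{eq:Z}
\bZ_n:=\bOmega^{-1/2}\sqrt n\,\hat\bgamma\xrightarrow{D}\cN(\bzero,\bI_m),
\end{equation}
which is the assertion for $K\le L/2$. In general, $\h{b}^\top\bSigma_{2w}^{-1/2}\sqrt n\,\hat\bgamma=\h{v}_n^\top\bZ_n$, where $\h{v}_n=\bOmega^{1/2}\bSigma_{2w}^{-1/2}\h{b}$ has norm at most one by \eqref{eq:Omega}. Choose a subsequence along which the upper limit is attained and $\h{v}_n\to\h{v}$. Along it, $\h{v}_n^\top\bZ_n\xrightarrow{D}\cN(0,\|\h{v}\|^2)$ with $\|\h{v}\|\le1$, and the bound follows.\hfill$\Box$

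{\bf Proof of Theorem \ref{thm3}}: Let $c\in\{1,2\}$. The matrix $\bH$ is positive definite with trace at most $K^2$, so $(1+w)\bH\le K^2(\bI+2cw\bH)$. Since $\bSigma_{c\hat w}-\bSigma_{cw}=2c(\hat w-w)\bR\bH\bR^\top$, it follows that
\[
(1-\zeta)\bSigma_{cw}\le\bSigma_{c\hat w}\le(1+\zeta)\bSigma_{cw},\qquad \zeta=\frac{4K^2|\hat w-w|}{1+w}.
\]
By Lemma~\ref{lem2}, $\zeta\xrightarrow{P}0$. On the event $\zeta<1$ the three matrices are positive definite, and inversion reverses their order. Together with $\tilde\gamma_0\xrightarrow{P}1$, this gives
\[
Q_c=(1+o_P(1))\,n\hat\bgamma^\top\bSigma_{cw}^{-1}\hat\bgamma .
\]
By \eqref{eq:Omega}, we conclude that $Q_1=(1+o_P(1))\|\bZ_n\|^2$ when $K\le L/2$, and $|Q_2|\le(1+o_P(1))\|\bZ_n\|^2$ when $K\le L$. Both assertions follow, because $\|\bZ_n\|^2\xrightarrow{D}\chi^2_m$ by \eqref{eq:Z}.\hfill$\Box$

{\bf Remark 1.} The factor $1+w$ in Lemma~\ref{lem2} cannot be omitted, although Lemma~2 of \citet{liu2025} asserts that $\hat w-w\xrightarrow{P}0$. Let $\btheta$ alternate between $0$ and $n^{1/4}$ on segments with lengths between $2K$ and $4K$. Then Conditions 1--3 hold with $L=2K$, and $w\asymp\sqrt n$. For either fit, $\hat\alpha=s-\h{q}^\top\bS/n$ with a fixed $\h{q}\ne\bzero$. Here $s-1=O_P(n^{-1/2})$. By Proposition~\ref{prop1} and Lemma~\ref{lem1}, $\h{q}^\top\bS/n$ is asymptotically normal with standard deviation of exact order $n^{-1/4}$. Thus $w|\hat\alpha-1|\xrightarrow{P}\infty$, and \eqref{eq:what} gives $|\hat w-w|\xrightarrow{P}\infty$.

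{\bf Remark 2.} Theorems \ref{thm2} and \ref{thm3} remain true when the noise has only a finite variance. The fourth moment entered their proofs only in Lemma~\ref{lem1}. Let $\eps_i'$ be the standardized version of $\eps_i1_{\{|\eps_i|\le C\}}$, and let $\bS'$ be the corresponding sum \eqref{eq:S}. Then $\Cov(\bS')=\Cov(\bS)$, so the lemma applies to $\bG\bS'$. The correlation $\lambda=\E\eps_1\eps_1'$ tends to $1$ as $C\to\infty$. The differences between corresponding monomials are again orthogonal, with variances $2(1-\lambda)$ or $2(1-\lambda^2)$. Hence, for large $C$, we have $\E\|\bG\bS-\bG\bS'\|^2\le2p(1-\lambda^2)$ uniformly in $n$. Letting $C\to\infty$ proves the lemma for $\bG\bS$.

\end{document}
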